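# Worst-case response and optimal transient amplification in partially random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural and ecological networks are often modeled by $N\times N$ matrices $A=M+LJR$, with $M$, $L$, $R$ deterministic and $J$ iid. Ahmadian, Fumarola and Miller computed the response of such networks to inputs chosen independently of $J$. We treat inputs optimized for the realization of $J$, that is, operator norms. We take $N\to\infty$ first, and assume that $M$, $L^{\pm1}$, $R^{\pm1}$ are bounded and that the entries have a moment of order above four. Suppose the outer edge of the eigenvalue support is a nondegenerate level curve on which the resolvent of $M$ stays bounded. We prove that for every entire function $f$, the norm $\|f(A)\|$ is then determined by the values of $f$ on that edge, up to a factor independent of $f$. Next suppose only that the resolvent of $M$ stays bounded on the line $\operatorname{Re}z=\gamma_c$ at which stability is lost. We prove that $\|e^{tA}\|^2\sim e\kappa t\,e^{2\gamma_ct}$ as $t\to\infty$, and that the peak energy gain at a distance $\epsilon\to0$ from instability is asymptotically $\kappa/(2\epsilon)$. The constant $\kappa$ is explicit in $M$, $L$ and $R$. If the edge also has nonzero curvature at its rightmost points, the amplified singular values of $e^{tA}$ follow a universal long-time law.

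## I. INTRODUCTION

A stable linear system with nonnormal coupling can amplify some perturbations greatly before they decay [2]. This effect has been proposed as a mechanism of selective amplification in cortex [3] and as a source of fragility in ecological communities [4]. Its standard measure is the largest gain over all initial conditions, $\|e^{t(A-\gamma)}\|$. For a general matrix, neither the eigenvalues nor the pseudospectra determine such norms [2,5].

Ahmadian, Fumarola and Miller (AFM) [1] studied the ensemble $A=M+LJR$, in which a mean structure $M$ is perturbed by disorder with separable correlations. They found its eigenvalue density and its mean squared response to a prescribed input. They stressed that their formulae do not apply to an input adapted to $J$, and that such an input can be amplified in a network for which the formulae show no amplification at all. The standard measure of transient amplification thus remained undetermined, even in May's model [6], where $M=0$ and $L,R$ are scalars.

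Subsequent work on random networks has mostly concerned averaged responses [7,8], or the initial growth rate, which is a Hermitian eigenvalue problem [9,10]. Bondanelli and Ostojic [11] resorted to numerical singular value decomposition for the maximal gain. Strong convergence theorems [12–14] identify limiting norms with norms of operators from free probability. For each fixed polynomial these can be expressed through a variational problem [15], whose size grows with the degree.

The closest explicit results concern rotationally invariant operators. The norms of their powers were found in Refs. [16,17], Kemp and Speicher [18] bounded homogeneous polynomials, and Haagerup, Kemp and Speicher [19] found the divergence of the resolvent at the edge. For May's model, the upper bound in our Eq. (2.5) follows by summing the norms of powers. That argument is unavailable when $M$ does not commute with the disorder. Feng [20] recently analyzed a different quantity near instability, the stationary covariance, which we do not consider.

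Here we obtain two-sided bounds for all entire functions of $A$ and sharp asymptotics for $e^{tA}$, for nonnormal $M$, $L$ and $R$ under the conditions of Sec. II. The bounds show that at a regular edge the eigenvalues do determine the worst-case dynamics, up to a constant factor. To our knowledge, the two-sided bound for general functions is new even for $A=J$.

The upper bounds come from an exact factorization of the limiting resolvent. Splitting a free variable into creation and annihilation parts is a familiar device [21], and we adapt the positive-kernel argument of Delyon and Delyon [22]. The sharp lower bound extends AFM's ladder summation to products of any number of resolvents, grouping parallel lines much as in Ref. [19].

Section II states the results, Secs. III–V prove them, and Sec. VI works out the examples. The Appendix justifies the passage from matrices to operators.

## II. SUMMARY OF RESULTS

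We consider
$$A=M+LJR,\qquad \dot{\mathbf x}=(A-\gamma)\mathbf x. \tag{2.1}$$
We write $\|\cdot\|$ for the operator norm, $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\|X\|_F^2=\operatorname{tr}XX^*$. Two assumptions hold throughout.

**(A1)** The numbers $\sqrt N J_{ij}$ are iid copies of a fixed real or complex variable $\xi$, with mean zero, variance one, and a finite moment of some order greater than four.

**(A2)** The norms of $M$, $L^{\pm1}$, $R^{\pm1}$ are bounded. The normalized trace and the norm of each polynomial in $M,L,R$ and their adjoints converge as $N\to\infty$.

Given boundedness, the convergence in (A2) always holds along a subsequence.

For random $Y_N$, the symbol $\operatorname{Lim}Y_N$ denotes either the upper limit in probability, $\inf\{y:\mathbb P(Y_N>y)\to0\}$, or the corresponding lower limit. Every statement below holds for both. The limit $N\to\infty$ always precedes limits in other parameters.

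Let $\mathcal O$ be the open set of $z$ for which $\|(z-M)^{-1}\|$ stays bounded as $N\to\infty$. On $\mathcal O$, put $H(z)=R(z-M)^{-1}L$ and define
$$
\begin{aligned}
k(z,w)&=\lim\operatorname{tr}H(z)H(w)^*, & k(z)&=k(z,z),\\
p(z)&=\lim\|(z-M)^{-1}L\|_F^2, & q(z)&=\lim\|R(z-M)^{-1}\|_F^2,\\
v(z)&=\lim\operatorname{tr}\,[H(z)H(z)^*]^2, & \theta(z)&=\tfrac12|\nabla k(z)|.
\end{aligned}\tag{2.2}
$$
Within $\mathcal O$, AFM's eigenvalue support is the set $k\ge1$. Let $U=\{z\in\mathcal O:k(z)<1\}$, and let $U_\infty$ be its unbounded component. We call $\Gamma=\partial U_\infty$ the *outer edge*.

### A. Worst-case response to a general filter

The response to a pulse with fixed direction and time course is a function of $A$ applied to that direction, for example $f(z)=\int_0^T I(s)e^{(T-s)(z-\gamma)}ds$. The largest response over unit directions is $\|f(A)\|$.

Call the outer edge *regular* if $\Gamma\subset\mathcal O$ and $\theta\ne0$ on $\Gamma$. It then consists of finitely many disjoint analytic Jordan curves, on which $k=1$. Put $f_\zeta(z)=[f(z)-f(\zeta)]/(z-\zeta)$ and
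$$\Lambda_1(f)=\max_{\zeta\in\Gamma}\Big[|f(\zeta)|^2+\lim\|f_\zeta(A)\|_F^2\Big],\tag{2.3}$$
$$\Lambda_2(f)=\max_{\zeta\in\Gamma}\Big[|f(\zeta)|^2+\oint_\Gamma\Big|\frac{f(z)-f(\zeta)}{z-\zeta}\Big|^2\frac{|dz|}{2\pi}\Big].\tag{2.4}$$
The limit in Eq. (2.3) exists in probability.

**Theorem 1.** *Suppose the outer edge is regular. There is a constant $C$, depending only on $M,L,R$, such that for every entire function $f$ and for $i=1,2$,*
$$C^{-1}\Lambda_i(f)\le\operatorname{Lim}\|f(A)\|^2\le C\Lambda_i(f).$$
*For $A=J$ one has $\Lambda_1=\Lambda_2$ and $\Lambda_1(f)\le\operatorname{Lim}\|f(J)\|^2\le4\Lambda_1(f)$.*

The form $\Lambda_1$ reduces the worst case to an average of the kind computed by AFM. For $f(z)=e^{tz}$, one has $f_\zeta(A)=\int_0^te^{(t-s)A}e^{s\zeta}ds$. Up to a constant, the best tuned impulse therefore does as well as a drive in a generic direction that is sustained at a frequency on the edge.

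The form $\Lambda_2$ involves only $f$ and $\Gamma$. Two networks with the same regular outer edge have comparable worst-case responses to every filter. The integral in Eq. (2.4) is the local Dirichlet integral of Richter and Sundberg [23]. It would be absent for a normal matrix.

### B. Optimal transient amplification

Let $\gamma_c$ be the least real number such that the half-plane $\operatorname{Re}z>\gamma_c$ lies in $U$. We now drop regularity and assume only:

**(H)** The line $\operatorname{Re}z=\gamma_c$ lies in $\mathcal O$.

In AFM's language, no singular value of $L^{-1}(z-M)R^{-1}$ vanishes on that line as $N\to\infty$. We show in Sec. IV that $k=1$ at a finite nonempty set of points $\lambda_j=\gamma_c+i\omega_j$ on the line, and that $\theta(\lambda_j)>0$. With a subscript $j$ denoting evaluation at $\lambda_j$, define
$$\kappa_j=\frac{p_jq_jv_j}{\theta_j^3},\qquad\kappa=\max_j\kappa_j.$$

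**Theorem 2.** *Assume (H). As $t\to\infty$,*
$$\operatorname{Lim}\|e^{tA}\|^2=(e+o(1))\,\kappa\,t\,e^{2\gamma_ct}.\tag{2.5}$$
*For $\gamma=\gamma_c+\epsilon$ and $\epsilon\to0^+$,*
$$\operatorname{Lim}\,\sup_{t\ge0}\|e^{t(A-\gamma)}\|^2=(1+o(1))\frac{\kappa}{2\epsilon},\tag{2.6}$$
*and this value is reached to leading order at $t=1/(2\epsilon)$. Moreover, $\operatorname{Lim}\|f(A)\|^2\le(1+o(1))\kappa/(2\epsilon)$, uniformly over entire $f$ with $|f|\le1$ on $\operatorname{Re}z\le\gamma$.*

No assumption is made about the curvature of the edge or the number of its rightmost points.

The next result counts the amplified directions. Near $\lambda_j$ the edge has the form
$$\operatorname{Re}z=\gamma_c-d_j(\operatorname{Im}z-\omega_j)^{2\mu_j}+\cdots,$$
with $d_j>0$ and an integer $\mu_j\ge1$. Let $n_N(t,y)$ be the fraction of singular values of $e^{t(A-\gamma_c)}$ whose square exceeds $yt$, and put $\psi(\phi)=e^{\phi\cot\phi}\sin\phi/\phi$.

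**Theorem 3.** *Assume (H), and that $\mu_j=1$ for all $j$. For every $y>0$,*
$$\lim_{t\to\infty}t^{3/2}\operatorname{Lim}n_N(t,y)=\sum_j\frac{\sqrt2\,\theta_j^2}{3\pi^2v_j\sqrt{d_j}}\int_0^\pi\Big[\log\frac{\kappa_j\psi(\phi)}{y}\Big]_+^{3/2}d\phi.\tag{2.7}$$

Each rightmost point contributes the same function of $y$, up to two scale factors. Since $\max\psi=e$, the distribution ends at $y=e\kappa$, in agreement with Eq. (2.5). The function $\psi$ also occurs in the Dykema–Haagerup distribution [24].

### C. Some specific examples of $M$, $L$ and $R$

The following examples are modeled on those of Ref. [1]. In each, the outer edge is a regular circle of radius $r_0=\gamma_c$, and all three theorems apply with $d_1=1/(2r_0)$.

*No mean structure.* For $M=0$,
$$r_0=\lim\|RL\|_F,\qquad\kappa=r_0^{-5}\lim\|L\|_F^2\,\|R\|_F^2\operatorname{tr}[RL(RL)^*]^2.\tag{2.8}$$
For May's model $A=\sigma J$, the peak gain is thus asymptotically $\sigma/[2(\gamma-\sigma)]$.

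*A feedforward chain.* For $M_{ij}=w\delta_{i+1,j}$ with $w>0$, $L=1$ and $R=\sigma$,
$$r_0^2=w^2+\sigma^2,\qquad\kappa=\sigma^2(2w^2+\sigma^2)/r_0^3.\tag{2.9}$$
AFM found that an impulse at the head of a stable disordered chain is never amplified. For the parameters of their Fig. 3 ($w=1$, $\sigma=1/2$, $\gamma=1.005r_0$), the leading term of Eq. (2.6) for a tuned impulse is about $36$, at $t\approx89$.

*Excitatory–inhibitory pairs.* Let $M$ consist of $N/2$ diagonal blocks $\left(\begin{smallmatrix}0&w\\0&0\end{smallmatrix}\right)$, with $L=1$ and $R=\sigma$. Then
$$r_0^4=\sigma^2r_0^2+\tfrac12\sigma^2w^2,\qquad\kappa=r_0\,\frac{2-s^2}{s(2-s)^3},\qquad s=\frac{\sigma^2}{r_0^2}.\tag{2.10}$$
At fixed $r_0$, $\kappa$ diverges as $w/\sigma\to\infty$. In particular, the constant in Theorem 1 cannot depend on $\Gamma$ alone.

## III. DERIVATION OF THE BOUNDS FOR A GENERAL FILTER

### A. The limiting operator and its resolvent

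By (A2), the sequences $M,L,R$ define generators $m,l,r$ of a unital $C^*$-algebra $\mathcal B$ with trace $\tau=\lim\operatorname{tr}$. The trace need not be faithful. The elements $l,r$ are invertible, and $\mathcal O$ is the resolvent set of $m$. We write $\|b\|_2^2=\tau(b^*b)$. Inner products are linear in the second argument.

**Lemma 1.** *There are a representation of $\mathcal B$ on a Hilbert space $\mathcal H$, operators $\ell_1,\ell_2$, and a unit vector $\Omega$ such that, for $b\in\mathcal B$,*
$$\ell_i^*b\,\ell_j=\delta_{ij}\tau(b),\qquad\ell_i^*b\,\Omega=0,\qquad\langle\Omega,b\Omega\rangle=\tau(b).\tag{3.1}$$
*With $c=\ell_1+\ell_2^*$, every polynomial $P$ in four variables and their adjoints satisfies:*

*(i) $\operatorname{tr}P(M,L,R,J)\to\langle\Omega,P(m,l,r,c)\Omega\rangle$ in probability;*

*(ii) $\operatorname{Lim}\|P(M,L,R,J)\|\le\|P(m,l,r,c)\|$.*

This follows from known results, as shown in the Appendix. We denote the limit in (i) by $\tau$ as well. It is given by the non-crossing Wick rule: sum over non-crossing pairings of $c$'s with $c^*$'s, and assign to each face the trace of the factors from $\mathcal B$ around it.

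Put $a=m+lcr$. By polynomial approximation, for entire $f$,
$$\frac{\|f(a)Y\Omega\|}{\|Y\Omega\|}\le\operatorname{Lim}\|f(A)\|\le\|f(a)\|.\tag{3.2}$$
Here $Y$ is any element of the $C^*$-algebra generated by $\mathcal B$ and $c$ with $Y\Omega\neq0$. The left inequality is the limit of $\|XY\|_F\le\|X\|\|Y\|_F$.

For $z\in\mathcal O$, put $g=(z-m)^{-1}$, $h=rgl$, and
$$u=\ell_2^*h,\qquad\tilde u=\ell_1^*h^*,\qquad B=\ell_2^*rg,\qquad\tilde B=\ell_1^*l^*g^*.$$
By Eq. (3.1), $u(z)u(w)^*=k(z,w)$ and $\tilde u\tilde u^*=k(z)$. Hence $V=(1-u)^{-1}$ and $\tilde V=(1-\tilde u)^{-1}$ exist on $U$. Set $\alpha=\tilde B^*\tilde V^*$ and $\beta=VB$. For $a_1=m+l\ell_1r$ and $a_2=m+l\ell_2^*r$, Neumann series give
$$(z-a_1)^{-1}=(1+\alpha r)g,\qquad(z-a_2)^{-1}=g(1+l\beta).$$
Since $\ell_2^*h\ell_1=0$, we have $z-a=(z-a_2)g(z-a_1)$. Therefore $z-a$ is invertible on $U$, and
$$G(z):=(z-a)^{-1}=(1+\alpha r)\,g\,(1+l\beta).\tag{3.3}$$
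Taking adjoints exchanges $(m,l,r,\ell_1,\ell_2)$ with $(m^*,r^*,l^*,\ell_2,\ell_1)$. We use this symmetry repeatedly.

Choose an orthonormal basis $e_i\in\mathcal B$ of $L^2(\mathcal B,\tau)$. The operators $S_i=e_i\ell_1$ are isometries with orthogonal ranges, and $b\ell_1=\sum_i\tau(e_i^*b)S_i$ in norm. Let $\Pi_i$ project onto the closed span of $\mathcal B\ell_i\mathcal H$. These two projections commute with $\mathcal B$, and $\Pi_1\Pi_2=0$.

For a word $I=(i_1,\dots,i_n)$, put $S_I=S_{i_1}\cdots S_{i_n}$. The partial isometries $S_I\Pi_1^\perp$, including the one for the empty word, have mutually orthogonal ranges.

Expanding $\alpha=\sum_{n\ge0}gl\ell_1(h\ell_1)^n$ gives $\alpha(z)=\sum_{I\ne\emptyset}\alpha_I(z)S_I$, with holomorphic scalar coefficients. For $z,w\in U_\infty$,
$$\sum_I\alpha_I(z)\overline{\alpha_I(w)}=\frac{p(z,w)}{1-k(z,w)}=\tau\big(G(z)ll^*G(w)^*\big),\tag{3.4}$$
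where $p(z,w)=\tau(g(z)ll^*g(w)^*)$. The first equality follows from Eq. (3.1). The second is AFM's ladder sum, obtained from the Wick rule for large $z,w$ and then by analytic continuation.

Finally, $h(z)-h(w)=(w-z)rg(z)g(w)l$, and $l,r$ are invertible. On bounded subsets of $\mathcal O$, therefore,
$$
\begin{aligned}
2\operatorname{Re}[1-k(z,w)]&=[1-k(z)]+[1-k(w)]+\|h(z)-h(w)\|_2^2,\\
\|h(z)-h(w)\|_2&\ge C^{-1}|z-w|.
\end{aligned}\tag{3.5}
$$

### B. Upper bound

For the rest of this section the edge is regular. Choose a thin collar of $\Gamma$ inside $\mathcal O$ on which the Schwarz reflection $z\mapsto z^\sharp$ is defined. Its outer boundary is $\Gamma_+\subset U_\infty$ and its inner boundary is $\Gamma_-=\Gamma_+^\sharp$.

**Lemma 2.** *There is $C$ such that, for every finite family of entire functions $F_i$ and every $x\in\mathcal H$,*
$$\sum_i\|F_i(a_2)x\|^2\le C\|x\|^2\max_\Gamma\sum_i|F_i|^2.$$

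*Proof.* Replace $\ell_2$ in $a_2$ by $s\ell_2$ with $0<s<1$. It suffices to prove the bound uniformly in $s$. The resolvent becomes $g+s\,glV_sB$, where $V_s=(1-su)^{-1}$ is holomorphic near $\overline{U_\infty}$ and bounded on $\Gamma_+$ uniformly in $s$. On $\Gamma$,
$$Q_s:=V_s+V_s^*-1=V_s^*(1-s^2u^*u)V_s\ge0.$$

If $T$ is $B$ or $(gl)^*$, then
$$\Big\|\oint_\Gamma T^*Q_sT\,|dz|\Big\|\le C.\tag{3.6}$$
Indeed, the restrictions of $T$, $T^*$ and $|dz|/dz$ to $\Gamma$ extend holomorphically to the collar, using $\sharp$ where needed. The term containing $V_s$ can thus be moved to $\Gamma_+$, and the term containing $V_s^*$ is its adjoint.

Normalize $\max_\Gamma\sum|F_i|^2=1$. Take vectors $y_i$ with $\sum\|y_i\|^2=1$ and put $y(z)=\sum\overline{F_i(z)}y_i$. We must bound
$$\oint_\Gamma\langle y(z),(g+s\,glV_sB)x\rangle\,dz.$$
Substitute $V_s(z)=Q_s(z)+1-V_s(z^\sharp)^*$. The last term is holomorphic between $\Gamma$ and $\Gamma_-$, so its integral can be moved to $\Gamma_-$. There it is $O(\|x\|)$, because $\|y(z)\|\le1$ by the maximum principle.

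For the term containing $Q_s$, use
$$\|Q_s^{1/2}(gl)^*y(z)\|^2\le\sum_i\|Q_s^{1/2}(gl)^*y_i\|^2,$$
the Cauchy–Schwarz inequality and Eq. (3.6). The remaining terms are bounded on $\Gamma$. ∎

Now insert $g=\Pi_1^\perp g+g\Pi_1$ in Eq. (3.3):
$$G=(1+\alpha r)\Pi_1^\perp(z-a_2)^{-1}+(z-a_1)^{-1}\Pi_1(1+l\beta).$$
Integrating against $f$ over a large circle gives $f(a)=X_1+X_2$, where
$$X_1=\Pi_1^\perp f(a_2)+\sum_IS_I\Pi_1^\perp rF_I(a_2),\qquad F_I(\zeta)=\oint\frac{f(z)\alpha_I(z)}{z-\zeta}\frac{dz}{2\pi i}.$$
Each $F_I$ is entire. Since $\alpha_I(z)=O(1/z)$, we may replace $f(z)$ by $f(z)-f(\zeta)$ in the integral. Equation (3.4) then gives
$$F_I(\zeta)=\oint f_\zeta\,\alpha_I\,\frac{dz}{2\pi i},\qquad\sum_I|F_I(\zeta)|^2=\|f_\zeta(a)l\|_2^2.\tag{3.7}$$

Orthogonality of ranges and Lemma 2 yield
$$\|X_1x\|^2\le\|f(a_2)x\|^2+\|r\|^2\sum_I\|F_I(a_2)x\|^2\le C\Lambda_1(f)\|x\|^2.$$
The operator $X_2^*$ has the same form as $X_1$ for the adjoint model, with $\Pi_1$ in place of $\Pi_2^\perp$. Since $\Pi_1\le\Pi_2^\perp$, it obeys the same bound. This proves the upper bound in terms of $\Lambda_1$.

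For $A=J$, the operator $a_2=\ell_2^*$ is a contraction. Lemma 2 then holds with $C=1$ by von Neumann's inequality for vector-valued functions, so $\|f(c)\|^2\le4\Lambda_1(f)$.

### C. Lower bound

Fix $\zeta\in\Gamma$ and evaluate $g,h,u$ at $\zeta$. Then $u^*$ is an isometry and $u\Omega=0$. The vectors
$$\xi_n=n^{-1/2}\sum_{j=1}^nu^{*j}\Omega\in\Pi_2\mathcal H$$
therefore have norm one and satisfy $\|u\xi_n-\xi_n\|\to0$.

Put $x_n=gl\xi_n$. Its norm is bounded away from zero. It is admissible in Eq. (3.2), because $u^{*j}\Omega=(h^*c^*)^j\Omega$. We have
$$(a-\zeta)x_n=l\ell_1h\xi_n+l(u-1)\xi_n=l\ell_1rx_n+o(1).$$

Equation (3.3) and $\beta l\ell_1=0$ give $G(z)l\ell_1=\alpha(z)$. Writing $f(z)=f(\zeta)+f_\zeta(z)(z-\zeta)$, we obtain
$$f(a)x_n=f(\zeta)x_n+\sum_IF_I(\zeta)S_I\,rx_n+o(1).$$
Both $x_n$ and $rx_n$ lie in $\Pi_2\mathcal H\subset\Pi_1^\perp\mathcal H$, so the displayed terms are mutually orthogonal. Hence
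$$\operatorname{Lim}\|f(A)\|^2\ge|f(\zeta)|^2+\|r^{-1}\|^{-2}\|f_\zeta(a)l\|_2^2.$$
Since $l$ is invertible, this proves the lower bound in terms of $\Lambda_1$. The constant is one when $L=R=1$.

### D. Reduction to the edge

By Eq. (3.5), $1-k(z,w)$ vanishes on $\Gamma\times\Gamma$ only on the diagonal. There $-\partial_zk=\theta\bar{\mathsf n}\ne0$, where $\mathsf n$ is the outward unit normal. Also $k(w^\sharp,w)=1$ by analytic continuation. By the implicit function theorem, if the collar is thin enough, the only zeros with $z,w$ in the collar are simple zeros at $z=w^\sharp$.

For entire $\varphi$, Eq. (3.4) gives
$$\|\varphi(a)l\|_2^2=\oint_{\Gamma}\oint_{\Gamma_+}\varphi(z)\overline{\varphi(w)}\,\frac{p(z,w)}{1-k(z,w)}\,\frac{dz}{2\pi i}\,\overline{\Big(\frac{dw}{2\pi i}\Big)}.$$
Move the $z$ contour to $\Gamma_-$, collecting the residue at $z=w$. In the remaining double integral, $w$ can also be moved to $\Gamma_-$ without meeting a pole. Since $dw=i\mathsf n|dw|$ on $\Gamma$, we find
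$$\|\varphi(a)l\|_2^2=\oint_\Gamma|\varphi|^2\,\frac p\theta\,\frac{|dz|}{2\pi}+O\big(\max_{\Gamma_-}|\varphi|^2\big).$$

For $\varphi=f_\zeta$ with $\zeta\in\Gamma$, the error is $O(\max_\Gamma|f|^2)$. The weight $p/\theta$ is bounded above and away from zero. Thus $\Lambda_1$ and $\Lambda_2$ are comparable. For $A=J$ they are equal, because the powers of $c$ are orthonormal for $\tau$. This completes the proof of Theorem 1. ∎

## IV. DERIVATION OF THE UPPER BOUND ON AMPLIFICATION

Assume (H). On the line $\operatorname{Re}z=\gamma_c$, the function $k$ is real analytic, is at most one, and tends to zero at infinity. It equals one somewhere, since otherwise $\gamma_c$ could be lowered. There are therefore finitely many points $\lambda_j$, and at each of them $1-k$ vanishes along the line to a finite even order.

The function $k=\|h\|_2^2$ is subharmonic and is less than one to the right of the line. Hopf's lemma shows that its normal derivative at $\lambda_j$ is nonzero. Consequently
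$$\partial_zk(\lambda_j)=-\theta_j<0,\qquad1-k(\gamma_c+i\omega)\sim2\theta_jd_j(\omega-\omega_j)^{2\mu_j}.\tag{4.1}$$

On $U$, put $\Delta=1-u^*u$ and
$$Q=V+V^*-1=V^*\Delta V=(1-k)VV^*.\tag{4.2}$$
Define $\tilde\Delta$ and $\tilde Q$ in the same way from $\tilde u$.

**Lemma 3.** *For $z\in U$ and $x,y\in\mathcal H$,*
$$|\langle\tilde Vy,hVx\rangle|\le\Big(\sqrt{\tfrac{v}{1-k}}+\|h\|\Big)\|\tilde Q^{1/2}y\|\,\|Q^{1/2}x\|.$$

*Proof.* Equation (3.1) gives $\tilde uhu^*=0$ and $\|hu^*\|=\|\tilde uh\|=\sqrt v$. The first identity implies
$$h=\tilde\Delta(hu^*)u+\tilde u^*(\tilde uh)\Delta+\tilde\Delta h\Delta.$$
Since $uu^*=k$, we have $\Delta=\Delta^2+(1-k)u^*u$. Hence
$$\|Q^{1/2}x\|^2=\|\Delta Vx\|^2+(1-k)\|uVx\|^2,$$
and likewise with tildes. Apply the Cauchy–Schwarz inequality jointly to the first two terms in the decomposition of $h$, and bound the third using $\|h\|$. ∎

Let $\eta>0$ be small, let $0<\epsilon\le\eta^2$, and put $\gamma=\gamma_c+\epsilon$. Define the windows $\mathcal W_j=\{\gamma+i\omega:|\omega-\omega_j|\le\eta^2\}$.

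**Lemma 4.** *Uniformly in $\epsilon$ and $x$,*
$$\sum_j\frac{\theta_j}{q_j}\int_{\mathcal W_j}\|Q^{1/2}Bx\|^2\frac{d\omega}{2\pi}\le(1+O(\eta^{1/2}))\|x\|^2.$$
*The same holds with $\tilde Q,\tilde B,p_j$ in place of $Q,B,q_j$.*

*Proof.* The function $Q$ is positive, bounded and harmonic on $\operatorname{Re}z\ge\gamma$. Poisson's formula at $\zeta_j=\lambda_j+\epsilon+\eta$ gives
$$\int_{\mathcal W_j}Q\,\frac{d\omega}{2\pi}\le\frac{\eta(1+\eta^2)}2\,Q(\zeta_j).$$
Write $u_j,V_j$ for the values at $\zeta_j$. By Eq. (4.1), $1-k(\zeta_j)=2\theta_j\eta(1+O(\eta))$. Also $\|V_j\|\le(1-\sqrt{k(\zeta_j)})^{-1}$. Thus $Z_j=\theta_j\eta V_j$ satisfies $\|Z_j\|\le1+O(\eta)$, and Eq. (4.2) gives
$$\theta_j\int_{\mathcal W_j}Q\,\frac{d\omega}{2\pi}\le(1+O(\eta))Z_jZ_j^*.\tag{4.3}$$

Expand $B(z)$ in its Taylor series about $\lambda_j$, and apply Eq. (4.3) to each coefficient. The triangle inequality in $L^2(\mathcal W_j;\mathcal H)$ shows that replacing $B(z)$ by $B_j=B(\lambda_j)$ changes the square root of the $j$th integral by $O(\eta^2)\|x\|$.

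It remains to bound the norm of $\sum_jq_j^{-1}B_j^*Z_jZ_j^*B_j$. This equals the norm of the block matrix with entries
$$(q_iq_j)^{-1/2}Z_i^*B_iB_j^*Z_j.$$
Here $B_iB_j^*$ is a scalar of modulus at most $\sqrt{q_iq_j}$. It therefore suffices to show that $\|Z_i^*Z_j\|=O(\eta^{1/2})$ for $i\ne j$.

Any contraction $u$ satisfies $\|(1-u^*)x\|^2\le2\operatorname{Re}\langle x,(1-u)x\rangle$. It follows that $\|(1-u_j^*)V_j\|\le(2\|V_j\|)^{1/2}$. Since $u_iu_j^*=k(\zeta_i,\zeta_j)$,
$$[1-k(\zeta_i,\zeta_j)]V_i^*V_j=V_i^*(1-u_i)V_j+V_i^*u_i(1-u_j^*)V_j=O(\eta^{-3/2}).$$
The scalar on the left is bounded away from zero by Eq. (3.5), which proves the claim. The statement with tildes follows by symmetry. ∎

Let $\mathcal C_\epsilon$ consist of the segment of $\operatorname{Re}z=\gamma$ inside a fixed large circle, together with the left arc of that circle. It lies in $U_\infty$ and encloses the spectrum of $a$. Suppose $|f|\le1$ on $\operatorname{Re}z\le\gamma$, and let $x,y$ be unit vectors. We estimate
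$$\langle y,f(a)x\rangle=\oint_{\mathcal C_\epsilon}f(z)\,\langle y,G(z)x\rangle\,\frac{dz}{2\pi i}.$$

Outside the windows, $\|G\|\le C_\eta$ uniformly in $\epsilon$. On $\mathcal W_j$ we have
$$1-k\ge2\theta_j\epsilon(1-O(\eta^2)),\qquad v=v_j+O(\eta^2),$$
where the first bound uses $k\le1$ on the critical line. Expand Eq. (3.3) as
$$G=g+\tilde B^*\tilde V^*rg+glVB+\tilde B^*\tilde V^*hVB.$$

The first term is bounded. Since $Q\ge(1-k)V^*V$, Lemma 4 and the Cauchy–Schwarz inequality bound the contributions of the two middle terms by $O(\eta\epsilon^{-1/2})$. By Lemmas 3 and 4, the last term contributes at most
$$(1+O(\eta^{1/2}))\max_j\sqrt{\frac{v_j}{2\theta_j\epsilon}}\;\frac{\sqrt{p_jq_j}}{\theta_j}+O(1).$$
Letting $\epsilon\to0$ and then $\eta\to0$ gives, uniformly in $f$,
$$\|f(a)\|^2\le(1+o(1))\frac\kappa{2\epsilon}.\tag{4.4}$$

This proves the last assertion of Theorem 2. Taking $f=e^{t(z-\gamma)}$ with $\epsilon=1/(2t)$ gives the upper bound in Eq. (2.5).

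For Eq. (2.6), fix $\epsilon$ and choose $T$ with $\|e^{T(a-\gamma)}\|<1$. With probability tending to one, the same inequality holds for $A$, and the supremum over $t$ may then be restricted to $[0,T]$. On this interval the norms are equicontinuous in $t$, because $\|A\|$ is bounded with probability tending to one. Equations (3.2) and (4.4), applied on a finite grid of times, give the upper bound in Eq. (2.6).

## V. DERIVATION OF THE LOWER BOUND AND THE SINGULAR VALUE LAW

### A. Diagrams for $2n$ resolvents

Fix $n\ge2$, and place $z_1,w_1,\dots,z_n,w_n$ around a circle in this order. Let $\mathcal G$ range over simple non-crossing graphs on these points in which each edge joins a $z$ to a $w$. For points in $U_\infty$,
$$\tau\Big(\prod_{i=1}^nG(z_i)G(w_i)^*\Big)=\sum_{\mathcal G}\Phi_{\mathcal G}\prod_{(z,w)\in\mathcal G}\frac1{1-k(z,w)}.\tag{5.1}$$
Each $\Phi_{\mathcal G}$ is a product of traces of words in $l,r,g(z_i),g(w_i)$ and their adjoints.

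To see this, expand $G=g+\sum_{j\ge0}gl\,c(hc)^jrg$ for large arguments and apply the Wick rule. All lines joining the same two resolvents are parallel and adjacent, and consecutive ones bound a face of weight $k(z,w)$. Collapse each such family to one edge. The graph and the edge multiplicities determine the pairing uniquely. Summing over multiplicities gives Eq. (5.1), which extends by analytic continuation.

Every $\mathcal G$ is contained in a quadrangulation of the $2n$-gon, with its sides included. A quadrangulation has $3n-2$ edges and $n-1$ independent cycles. Each of its edges lies on a cycle, so every other $\mathcal G$ has at most $n-2$ independent cycles.

In a quadrangulation, the $n-1$ inner faces give traces of $hh^*hh^*$. The outer faces alternately give traces of $rgg^*r^*$ and $l^*g^*gl$. When all points equal $\lambda_j$, therefore,
$$\Phi_{\mathcal G}=v_j^{n-1}(p_jq_j)^n.\tag{5.2}$$

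### B. Long-time moments

Let $X=e^{t(a-\gamma_c)}$. For a polynomial $\chi$, put $\mathcal M_n(t)=\tau\big(\chi(a)(XX^*)^n\chi(a)^*\big)$.

**Lemma 5.** *For fixed $n\ge2$, as $t\to\infty$,*
$$\mathcal M_n(t)=\frac{n^{n-1}}{n!}\sum_jt^{\,n-1-1/(2\mu_j)}\Big[|\chi(\lambda_j)|^2\,\frac{\kappa_j^n\theta_j^2}{v_j}\int e^{-2nd_j\nu^{2\mu_j}}\frac{d\nu}{2\pi}+o(1)\Big]+O(t^{n-2}\log^{2n}t).$$
*If $\chi$ vanishes at $\lambda_j$ to order at least $2\mu_j$, the $j$th term may be omitted.*

*Proof.* Represent each factor by a Cauchy integral over $\mathcal C_{1/t}$, on which $|e^{t(z-\gamma_c)}|\le e$, and use Eq. (5.1). The polynomial contributes $\chi(z_1)\overline{\chi(w_n)}$.

*Bounds on the edge factors.* Fix small neighborhoods of the $\lambda_j$. By Eq. (3.5), $|1-k(z,w)|$ is bounded below unless $z$ and $w$ lie in the same neighborhood. In that case, Eq. (3.5) controls the real part and $\partial_zk\approx-\theta_j$ controls the imaginary part, giving
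$$|1-k(z,w)|\ge C^{-1}\big(t^{-1}+|\operatorname{Im}z-\omega_j|^{2\mu_j}+|z-w|\big).\tag{5.3}$$
In particular, $|1-k(z,w)|\ge C^{-1}(t^{-1}+|z-w|)$ on the whole contour.

*Negligible terms.* Choose a spanning forest of $\mathcal G$. Integrating along each forest edge costs $O(\log t)$, and every other edge factor is $O(t)$. Graphs with at most $n-2$ independent cycles therefore contribute $O(t^{n-2}\log^{2n}t)$.

The same bound holds for a quadrangulation whenever one edge factor is bounded, since that edge can be deleted. This covers all configurations whose points do not lie in a single neighborhood. It also covers a neighborhood where $\chi$ vanishes to order $2\mu_j$, because there $|\chi(z_1)|\le C|1-k(z_1,w_1)|$.

*The main term.* Consider a quadrangulation with all points near $\lambda_j$. Substitute
$$\operatorname{Im}z_1=\omega_j+t^{-1/(2\mu_j)}\nu,\qquad\operatorname{Im}z=\operatorname{Im}z_1+s_z/t$$
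for each of the other $2n-1$ vertices, and set $s_{z_1}=0$. By Eq. (4.1), pointwise,
$$t[1-k(z,w)]\to\theta_j\,[2+D+i(s_z-s_w)],\qquad D=2d_j\nu^{2\mu_j}.$$

To justify dominated convergence, divide each edge factor by $t$ and use Eq. (5.3). Bound the diagonals of the polygon by constants. Bound the side $(z_1,w_1)$ by $C(1+\nu^2)^{-3/4}(1+|s_{w_1}|)^{-1/4}$, and each other side by $C(1+|s_z-s_w|)^{-1}$. The product is integrable: by Young's inequality, a convolution of copies of $(1+|s|)^{-1}$ lies in $L^{5/4}$, while $(1+|s|)^{-1/4}$ lies in $L^5$.

Using Eq. (5.2), the contribution of the graph is
$$t^{\,n-1-1/(2\mu_j)}\Big[|\chi(\lambda_j)|^2\frac{\kappa_j^n\theta_j^2}{v_j}\int I_{\mathcal G}(D)\frac{d\nu}{2\pi}+o(1)\Big],$$
where
$$I_{\mathcal G}(D)=e^{2n}\int\frac{d^{2n-1}s}{(2\pi)^{2n-1}}\;\frac{e^{i\sum_i(s_{z_i}-s_{w_i})}}{\prod_{(z,w)\in\mathcal G}[2+D+i(s_z-s_w)]}.$$

*Evaluation.* Write each reciprocal factor as a Laplace integral over an edge weight $x_e\ge0$. Fourier inversion forces the weights at every vertex to sum to one, and then $\sum_ex_e=n$. Hence
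$$I_{\mathcal G}(D)=e^{-nD}\operatorname{vol}_{\mathcal G},$$
where $\operatorname{vol}_{\mathcal G}$ is the volume of this polytope of weights, measured in the $n-1$ weights outside a spanning tree. The tree weights are integer combinations of these weights and the vertex sums. No weight is a constant function of the $n-1$ coordinates, since every edge lies on a cycle. The volume is therefore continuous in the vertex sums, which justifies pointwise inversion.

To sum the volumes, count the non-crossing pairings of $(c^Kc^{*K})^n$. They correspond to graphs $\mathcal G$ with positive integer edge weights and all vertex sums equal to $K$. A quadrangulation contributes $(\operatorname{vol}_{\mathcal G}+o(1))K^{n-1}$, and every other graph contributes $O(K^{n-2})$. The total is the Fuss–Catalan number [16,17]
$$\frac1{nK+1}\binom{nK+n}{n}\sim\frac{n^{n-1}}{n!}K^{n-1}.$$
Thus $\sum_{\mathcal G}\operatorname{vol}_{\mathcal G}=n^{n-1}/n!$, which proves the lemma. ∎

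### C. Completion of the proofs

Choose $j$ with $\kappa_j=\kappa$. Take $\chi(\lambda_j)=1$, with $\chi$ vanishing to order $2\mu_i$ at every other $\lambda_i$. For matrices $Y\ge0$ and $Z$ we have
$$\operatorname{tr}ZY^{n+1}Z^*\le\|Y\|\operatorname{tr}ZY^nZ^*.$$
Lemmas 1 and 5 therefore give
$$\operatorname{Lim}\|e^{t(A-\gamma_c)}\|^2\ge\frac{\mathcal M_{n+1}(t)}{\mathcal M_n(t)}=\kappa t\Big[\big(1+\tfrac1n\big)^{n-1-1/(2\mu_j)}+o(1)\Big].$$
Letting $t\to\infty$ and then $n\to\infty$ proves the lower bound in Eq. (2.5). Evaluating it at $t=1/(2\epsilon)$ gives the lower bound in Eq. (2.6). This proves Theorem 2. ∎

For Theorem 3, take $\chi=1$. We use the identity
$$\frac1\pi\int_0^\pi\psi(\phi)^n\,d\phi=\frac{n^n}{n!}.$$
It is Cauchy's formula for the coefficient of $T^n$ in $e^{nT}$, evaluated along $T=\phi e^{i\phi}/\sin\phi$ for $|\phi|<\pi$. On that curve $e^T/T=\psi(\phi)$.

Let $\rho_t$ be $t^{3/2}$ times the spectral distribution of $XX^*/t$ under $\tau$. Let $\rho$ be the sum over $j$ of the images of the measures
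$$\frac{\theta_j^2}{v_j}\,\frac{d\nu}{2\pi}\,\frac{d\phi}\pi\,ds,\qquad\nu\in\mathbb R,\quad0<\phi<\pi,\quad s>0,$$
under the maps $(\nu,\phi,s)\mapsto\kappa_j\psi(\phi)e^{-2d_j\nu^2-s}$.

By Lemma 5, every moment of $\rho_t$ of order $n\ge2$ converges to that of $\rho$. The finite measure $y^2\rho(dy)$ has compact support and no atoms. Hence $\rho_t((y,\infty))$ and $\rho_t([y,\infty))$ both tend to $\rho((y,\infty))$ for $y>0$. By Lemma 1(i), $t^{3/2}\operatorname{Lim}n_N(t,y)$ lies between these two quantities.

Finally, integrate over $s$ and use
$$\int[\Lambda-2d\nu^2]_+\,d\nu=\tfrac43[\Lambda]_+^{3/2}/\sqrt{2d}.$$
This gives Eq. (2.7) and proves Theorem 3. ∎

## VI. CALCULATIONS FOR SPECIFIC EXAMPLES

For $M=0$ we have $h=rl/z$ and $k=r_0^2/|z|^2$. At $z=r_0$,
$$\theta=\frac1{r_0},\qquad p=\frac{\|l\|_2^2}{r_0^2},\qquad q=\frac{\|r\|_2^2}{r_0^2},\qquad v=\frac{\tau[(rl\,l^*r^*)^2]}{r_0^4}.$$
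These give Eq. (2.8).

In the other two examples $L=1$ and $R=\sigma$, so $p=\sigma^{-2}$ and $q=1$ on the edge.

For the chain, (A2) follows from the theory of finite Toeplitz sections [25], and $\mathcal O=\{|z|>w\}$. Traces are averages over the symbol $we^{i\phi}$, which gives
$$k=\frac{\sigma^2}{|z|^2-w^2},\qquad v=\frac{\sigma^4(|z|^2+w^2)}{(|z|^2-w^2)^3}.$$
At $z=r_0$ we obtain $\theta=r_0/\sigma^2$ and $v=(2w^2+\sigma^2)/\sigma^2$, and hence Eq. (2.9).

For the pairs, each block of $H$ is $\sigma\left(\begin{smallmatrix}1/z&w/z^2\\0&1/z\end{smallmatrix}\right)$. Thus
$$k=\sigma^2\big(|z|^{-2}+\tfrac12w^2|z|^{-4}\big),\qquad\theta(r_0)=(2-s)/r_0.$$
At the edge, each block of $HH^*$ has trace $2$ and determinant $s^2$. Therefore $v=2-s^2$, which gives Eq. (2.10).

## VII. CONCLUSIONS

Under (A1) and (A2), a regular outer edge determines the worst-case response of $M+LJR$ to every entire filter, up to a constant factor. Under condition (H), the peak transient gain near instability has the universal form $\kappa/(2\epsilon)$. All dependence on the structure enters through $\gamma_c$ and four normalized traces at a rightmost point of the edge.

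Three restrictions remain. Our limits are iterated, so we do not say how large $t$ or $1/\epsilon$ may be at a given $N$. The bound on $\|M\|$ excludes mean connectivities with norm of order $\sqrt N$, such as the balanced rank-one example of Ref. [1]. Finally, we do not treat the case in which singular values of $z-M$ vanish on the edge or on the critical line. AFM associate such singular values with random outlying eigenvalues, and a different law may hold there.

## APPENDIX: VALIDITY OF THE OPERATOR MODEL

We prove Lemma 1. By (A1), we may truncate $\xi$ at $N^{1/2-\delta}$ for a small $\delta>0$, and then recenter and rescale. With probability tending to one, this changes $J$ by $o(1)$ in norm. We may thus assume $|J_{ij}|\le CN^{-\delta}$.

*Traces.* Put $\mathcal K=L^2(\mathcal B,\tau)$ and consider $\bigoplus_{n\ge0}(\mathcal K\otimes\mathbb C^2)^{\otimes n}\otimes\mathcal K$. Let $\mathcal B$ act on the first copy of $\mathcal K$. Let $\ell_i$ prepend the vector $1\otimes\mathsf e_i$, where $\mathsf e_1,\mathsf e_2$ is the standard basis of $\mathbb C^2$. Let $\Omega=1$ in the summand $n=0$.

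Equation (3.1) holds, and repeated use of it gives the non-crossing Wick rule. Thus $c$ is circular and free from $\mathcal B$. Statement (i) is the standard asymptotic freeness of an iid matrix from bounded deterministic matrices; see Ref. [26], Ch. 4, and Refs. [13,14]. When $\mathbb E\xi^2\ne0$, the additional pairings of $J$ with itself are smaller by a factor $O(1/N)$.

*Norms.* Choose $\beta_1,\beta_2\in\mathbb C$ so that $\beta_1g_1+\beta_2g_2$, with $g_1,g_2$ independent standard real Gaussians, has the same second moments as $\xi$. Let $\ell_{ij}^1,\ell_{ij}^2$ be creation operators of orthonormal vectors on a full Fock space. Define matrices with operator entries by
$$(\ell_{1,N})_{ij}=N^{-1/2}\sum_s\beta_s\ell_{ij}^s,\qquad(\ell_{2,N}^*)_{ij}=N^{-1/2}\sum_s\beta_s(\ell_{ij}^s)^*.$$
Their sum $J_{\rm free}$ is obtained from the Gaussian model of $J$ by replacing independent Gaussians with free semicircular variables. For every scalar matrix $Y$, direct multiplication gives
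$$\ell_{i,N}^*Y\ell_{i,N}=\operatorname{tr}Y,\qquad\ell_{2,N}^*Y\ell_{1,N}=N^{-1}(\mathbb E\xi^2)\,Y^{\mathsf T}.$$

Pass to the $C^*$-algebra of bounded sequences modulo sequences tending to zero, whose norm is the upper limit of the norms. There the first relation in Eq. (3.1) holds exactly. Take $\mathcal H$ to be the direct sum of a faithful representation of this algebra and the preceding Fock representation. Then
$$\limsup_N\|P(M,L,R,J_{\rm free})\|\le\|P(m,l,r,c)\|.\tag{A.1}$$

We now use the sharp matrix concentration theorem of Brailovskaya and van Handel (Ref. [14], Sec. 2.3). Let $X=Z_0+\sum Z_i$ be a self-adjoint $d\times d$ matrix, with $Z_0$ deterministic and the $Z_i$ independent, centered, self-adjoint and of norm at most $\varrho$. Put $\varsigma^2=\|\mathbb E(X-Z_0)^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries. With probability at least $1-2de^{-s}$, the spectrum of $X$ lies within distance
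$$C\big[(\upsilon\varsigma)^{1/2}(\log d)^{3/4}+\upsilon s^{1/2}+\varrho^{1/3}\varsigma^{2/3}s^{2/3}+\varrho s\big]$$
of the spectrum of its free model $X_{\rm free}$.

For a fixed self-adjoint matrix pencil in $M,L,R,J$ and their adjoints, we have $d=O(N)$, $\varsigma=O(1)$, $\upsilon=O(N^{-1/2})$ and $\varrho=O(N^{-\delta})$. With $s=3\log d$, the distance tends to zero. In particular, $\|J\|\le3$ with probability tending to one.

To prove (ii), replace $P$ by $P^*P$. The linearization of Ref. [27] provides a self-adjoint pencil $\mathcal L(\lambda)$, for real $\lambda$, that is invertible exactly when $\lambda-P$ is. For bounded arguments it satisfies
$$\|(\lambda-P)^{-1}\|\le\|\mathcal L(\lambda)^{-1}\|\le C\big(1+\|(\lambda-P)^{-1}\|\big).$$

Fix $\epsilon>0$, and let $\lambda$ range from $\|P(m,l,r,c)\|+\epsilon$ up to an a priori bound on the random norm. By Eq. (A.1), the free pencils have uniformly bounded inverses for large $N$. By the concentration theorem, so do the random pencils at the points of any fixed finite grid, with probability tending to one and with a bound independent of the grid. A sufficiently fine grid then excludes eigenvalues of $P(M,L,R,J)$ from the whole interval. This proves (ii). ∎

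## References

1. Y. Ahmadian, F. Fumarola and K. D. Miller, Phys. Rev. E **91**, 012820 (2015); arXiv:1311.4672.
2. L. N. Trefethen and M. Embree, *Spectra and Pseudospectra* (Princeton, 2005).
3. B. K. Murphy and K. D. Miller, Neuron **61**, 635 (2009).
4. M. G. Neubert and H. Caswell, Ecology **78**, 653 (1997).
5. T. Ransford, SIAM J. Matrix Anal. Appl. **29**, 699 (2007).
6. R. M. May, Nature **238**, 413 (1972).
7. L. Erdős, T. Krüger and D. Renfrew, SIAM J. Math. Anal. **50**, 3271 (2018).
8. W. Tarnowski, I. Neri and P. Vivo, arXiv:1906.10634.
9. S. Tang and S. Allesina, Front. Ecol. Evol. **2**, 21 (2014).
10. J. Grela, arXiv:1705.08758.
11. G. Bondanelli and S. Ostojic, arXiv:1811.07592.
12. U. Haagerup and S. Thorbjørnsen, Ann. Math. **162**, 711 (2005).
13. A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. **234**, 419 (2023).
14. T. Brailovskaya and R. van Handel, Geom. Funct. Anal. **34** (2024); arXiv:2201.05142.
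15. F. Lehner, Amer. J. Math. **121**, 453 (1999).
16. F. Oravecz, Studia Math. **145**, 85 (2001).
17. F. Larsen, J. Operator Theory **47**, 197 (2002).
18. T. Kemp and R. Speicher, J. Funct. Anal. **251**, 141 (2007).
19. U. Haagerup, T. Kemp and R. Speicher, Trans. Amer. Math. Soc. **362**, 6029 (2010); arXiv:0811.3125.
20. P. Feng, *Covariance spectra of random linear systems near instability*, arXiv:2610.34920.
21. U. Haagerup and G. Pisier, Duke Math. J. **71**, 889 (1993).
22. B. Delyon and F. Delyon, Bull. Soc. Math. France **127**, 25 (1999).
23. S. Richter and C. Sundberg, Michigan Math. J. **38**, 355 (1991).
24. K. Dykema and U. Haagerup, Amer. J. Math. **126**, 121 (2004).
25. A. Böttcher and B. Silbermann, *Introduction to Large Truncated Toeplitz Matrices* (Springer, 1999).
26. J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).
27. G. W. Anderson, Ann. Probab. **41**, 2103 (2013).
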